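\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[lem]{Definition}
\newtheorem{exm}[lem]{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lrarr}{\leftrightarrow}
\DeclareMathOperator{\Ent}{Ent}

\title{Dependency in Hidden Variable DAG Models\\ with Prescribed Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evans (2021) showed that two `densely connected' variables in a DAG model with
hidden variables can be made equal, while the remaining observed variables are
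independent of them and of each other. That construction chooses the margins of
the remaining variables. We determine how much of the result survives when each
must instead have a given distribution $\mu$ on a finite set. Let $k(\mu)$ be the
largest number of equally likely parts into which the states of $\mu$ can be
divided. Every densely connected pair can share a variable with $k(\mu)$ values,
and there are graphs in which no more is possible, whatever the hidden state
spaces and structural equations. For almost every $\mu$ we have $k(\mu)=1$. In
that case, on an explicit family of graphs, the densely connected pair is forced
to be exponentially close to conditional independence given the other variables.
On the same graphs, quantum hidden variables can make the pair share a fair bit
whenever no state of $\mu$ has probability above $1/4$.
\end{abstract}

\section{Introduction}

In a directed acyclic graph (DAG) model, each variable is generated from its
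parents and some independent noise. If some variables are hidden, then two
observed variables can be strongly dependent even though they are not adjacent,
have no hidden parent in common, and appear unrelated to everything else. The
possible strength of this dependence turns out to be very sensitive to the
distributions of the other variables.

\begin{exm}\label{exm:comb}
The \emph{comb} $\K_n$, shown in Figure \ref{fig:comb}, has the edges
\[
w\to b_1\lrarr b_2\lrarr\cdots\lrarr b_n\lrarr v,
\qquad b_i\to v\quad(1\le i\le n).
\]
We call $b_1,\dots,b_n$ its \emph{teeth}, and write $X_i$ for the variable at
$b_i$. The $i$th bidirected edge stands for a hidden variable $H_i$, and we put
$H_0=X_w$. The graph $\K_1$ is the instrumental variables model.

Let $H_0,\dots,H_n$ be independent fair bits and, working modulo 2, set
\[
X_i=H_{i-1}+H_i,\qquad X_v=H_n+X_1+\cdots+X_n .
\]
Then $X_v=X_w$, and $X_w,X_1,\dots,X_n$ are independent fair bits.

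Now keep the teeth independent of each other and of the pair of fair bits
$(X_v,X_w)$, but suppose that each tooth equals 1 with probability $1/3$. We will
see that the largest possible correlation between $X_v$ and $X_w$ falls to
$2^{-n}$. A shortage of entropy is not the whole explanation. Teeth with
distribution $(\frac12,\frac14,\frac14)$ allow $X_v=X_w$ for every $n$. Teeth
with distribution $(\frac25,\frac25,\frac15)$ have more entropy, yet they force
the correlation to be exponentially small. So do teeth that are uniform on 100
and on 101 states alternately.
\end{exm}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[rv/.style={circle,draw,thick,minimum size=7mm,
inner sep=0.3mm},>=stealth]
\begin{scope}
\node[rv] (w) at (0,0) {$w$};
\foreach \i in {1,2,3,4} {\node[rv] (b\i) at (1.4*\i,0) {$b_{\i}$};}
\node[rv] (v) at (3.5,-1.7) {$v$};
\draw[->,very thick,blue] (w)--(b1);
\foreach \i in {1,2,3,4} {\draw[->,very thick,blue] (b\i)--(v);}
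\foreach \i/\j in {1/2,2/3,3/4} {\draw[<->,very thick,red] (b\i)--(b\j);}
\draw[<->,very thick,red] (b4) to[bend left=40] (v);
\node at (2.8,-2.5) {(a)};
\end{scope}
\begin{scope}[xshift=7.8cm]
\node[rv] (w) at (0,0) {$w$};
\foreach \i in {1,2,3,4} {\node[rv] (b\i) at (1.4*\i,0) {$b_{\i}$};}
\node[rv] (v) at (3.5,-1.7) {$v$};
\draw[->,very thick,blue] (w)--(b1);
\foreach \i in {1,2,3,4} {\draw[->,very thick,blue] (b\i)--(v);}
\foreach \i/\j in {1/2,2/3,3/4} {\draw[<->,very thick,red] (b\i)--(b\j);}
\draw[->,very thick,blue] (w) to[bend right=20] (v);
\node at (2.8,-2.5) {(b)};
\end{scope}
\end{tikzpicture}
\caption{(a) The comb $\K_4$. (b) Its maximal arid projection.}
\label{fig:comb}
\end{figure}

In this paper we show that what matters is whether the states of the teeth can be
grouped into a common number $k$ of equally likely parts. If they can, addition
modulo $k$ works in every graph in which $v$ and $w$ are densely connected. On a
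long comb, no other mechanism does asymptotically better.

\subsection{Previous Work and Contribution}

The nested Markov model captures the equality constraints of discrete DAG models
with hidden variables \citep{evans18}. \citet{shpitser18} introduced dense
connection, and showed that every nested model is represented by a \emph{maximal
arid graph}, in which densely connected vertices are adjacent. \citet{evans21}
proved that the densely connected pairs are exactly those that can be made equal
while all other observed variables are independent of them and of each other. He
took this as a reason to confine model search to maximal arid graphs. See
\citet{ansanelli25} for later work on comparing hidden variable models.

In Evans' construction the intermediate variables are uniform, whereas in an
application their margins are given by the data. Some resulting restrictions are
known. The instrumental inequality of \citet{pearl95} rules out equality in $\K_1$
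if the tooth has a state of probability above $1/2$, and \citet{finkelstein21}
bound dependence by the entropy of intermediate variables. Inflation
\citep{wolfe19} can test a given distribution on a given small graph. We know of no
earlier bound that tends to zero along a dense connection for generic margins.

We make three contributions. First, we find the exact worst-case form of Evans'
theorem when the other variables have a prescribed finite distribution
(Theorem \ref{thm:main}). Second, we show that for generic margins the comb imposes
a conditional independence up to an exponentially small error. This needs only that
short runs of teeth have approximately the stated joint distribution
(Theorem \ref{thm:comb}). Third, for an open set of margins quantum hidden variables
escape the bound completely (Theorem \ref{thm:quantum}).

Our proofs draw on several earlier ideas. The extraction of a common part is in the
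spirit of \citet{gacs73}, and \citet{niesen07} relate long cascades of a fixed
channel to zero-error communication. \citet{renou22} and \citet{boreiri23} prove
that certain network distributions can only arise from additive mechanisms. Their
distributions obey an exact counting or parity constraint, whereas our teeth are
simply independent. Forgetting in hidden Markov models is well studied
\citep{kleptsyna08,douc09,shuval18}, and we borrow a two-copy argument from the first
two of these papers. That literature places conditions on the hidden mechanism; our
conditions concern only observed margins. Finally, quantum advantages are known in
the instrumental model \citep{vanhimbeeck19} and in entanglement swapping and
teleportation networks \citep{branciard12,caha22}. Ours is exhibited by a distribution
consisting of one duplicated bit and otherwise independent variables.

Section \ref{sec:prelim} contains definitions, and Section \ref{sec:perfect} treats
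two cases that can be solved directly. The main argument is in Section
\ref{sec:chains} and its consequences are in Section \ref{sec:main}. Examples and a
discussion follow.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graphs and Marginal Models}

An \emph{acyclic directed mixed graph} (ADMG) $\G$ on a vertex set $V$ has directed
and bidirected edges, and no directed cycle. We attach an independent hidden variable
to each bidirected edge. Each $X_u$, $u\in V$, is a function of its parents, the
hidden variables on its bidirected edges, and independent noise. The resulting
distributions of $X_V$ form the \emph{marginal model} $\M(\G)$.

All observed variables have finite state spaces. Those of $X_v$ and $X_w$ may be of
any size, and none of our bounds depends on them. Hidden variables are unrestricted,
but by Lemma \ref{lem:finite} they may also be taken to be finite. Given $v$ and $w$,
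we always write $B=V\setminus\{v,w\}$.

The \emph{closure} $\langle D\rangle$ of $D\subseteq V$ is found by repeatedly deleting
any vertex that, in the current induced subgraph, has no directed path to $D$ or has no
bidirected path to $D$. Paths of length zero are allowed. A set is
\emph{bidirected-connected} if the bidirected edges inside it connect it.

\begin{dfn}[\citealp{shpitser18}]
Distinct vertices $v,w$ are \emph{densely connected} if $w$ has a child in
$\langle v\rangle$, or $v$ has a child in $\langle w\rangle$, or $\langle\{v,w\}\rangle$
is bidirected-connected.
\end{dfn}

The \emph{maximal arid projection} joins such a pair by $w\to v$ in the first case, by
$v\to w$ in the second, and otherwise by $v\lrarr w$. In $\K_n$ we have
$\langle v\rangle=B\cup\{v\}$, so $v$ and $w$ are densely connected. The projection
replaces $b_n\lrarr v$ by $w\to v$, as in Figure \ref{fig:comb}(b).

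\subsection{Margins and Measures of Dependence}

By a \emph{margin} we mean a strictly positive distribution on a finite set.

\begin{dfn}
A margin \emph{splits into $k$ parts} if its states can be partitioned into $k$ sets,
each of probability $1/k$. We write $k(\mu_1,\dots,\mu_d)$ for the largest $k$ such that
every one of $\mu_1,\dots,\mu_d$ splits into $k$ parts.
\end{dfn}

For uniform margins this is the greatest common divisor of the cardinalities. On a fixed
state space, the margins with $k(\mu)>1$ lie in finitely many hyperplanes, so $k(\mu)=1$
for almost every $\mu$.

We use $p$ for mass functions. Thus $p(A\mid C)$ is a conditional mass function evaluated
at the realized values, and $p(A=\cdot\mid C)$ is the whole conditional distribution.
Total variation distance is denoted by $\|\cdot\|$, entropy by $\Ent$, and mutual
information by $I$, with natural logarithms. We also use
\[
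\beta(A;A'\mid C)=\E\,\|p(A=\cdot\mid A',C)-p(A=\cdot\mid C)\|,
\]
which is the total variation distance from $p(a,a',c)$ to $p(a\mid c)p(a'\mid c)p(c)$.
Neither $\beta(A;A'\mid C)$ nor $I(A;A'\mid C)$ increases if $A$ and $A'$ are passed
through separate random maps, which may depend on $C$.

\section{Perfect Correlation}\label{sec:perfect}

The first result is essentially the construction of \citet[Section 6]{evans21}. We give a
proof in order to keep track of the margins.

\begin{prop}\label{prop:construct}
Let $v,w$ be densely connected in $\G$, and let $\mu_b$, $b\in B$, be margins that all
split into $k$ parts. Then $\M(\G)$ contains a distribution in which $X_v=X_w$ is uniform
on $k$ values and independent of $X_B$, and $X_B\sim\bigotimes_b\mu_b$.
\end{prop}

\begin{proof}
After possibly exchanging $v$ and $w$, there is a bidirected-connected set $C\ni v$ for
which one of the following holds.
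\begin{itemize}
\item[(A)] $w\notin C$, $w$ has a child $c\in C$, and every vertex of $C$ has a directed
path in $C$ to $v$.
\item[(B)] $w\in C$, and every vertex of $C$ has a directed path in $C$ to $v$ or to $w$.
\end{itemize}
Put independent uniform elements of $\mathbb Z_k$ on the edges of a bidirected spanning
tree of $C$. Add each at one endpoint and subtract it at the other, and let $N_u$ be the
total at $u$. Then $\sum_uN_u=0$, and removing leaves one at a time shows that
$(N_u)_{u\ne v}$ is uniform. In case (A), take $X_w$ uniform on $\mathbb Z_k$ and add it
to $N_c$.

For each $u\in C\setminus\{v,w\}$ select one child in $C$. Let $Y_u$ be $N_u$ plus the sum
of $Y_{u'}$ over those $u'$ whose selected child is $u$. The vector $(Y_u)_{u\ne v}$ is a
bijective function of $(N_u)_{u\ne v}$, so it is uniform. In case (A) it is independent of
$X_w$, and $Y_v=X_w$; we set $X_v=Y_v$. In case (B) we have $Y_v+Y_w=0$; we set $X_w=Y_w$
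and $X_v=-Y_v$.

For $b\in C\cap B$, label the parts of $\mu_b$ by $\mathbb Z_k$, and draw $X_b$ from $\mu_b$
conditioned on the part labelled $Y_b$. The selected child can recover $Y_b$ from $X_b$, so
these equations respect the graph. All other variables are drawn independently.
\end{proof}

When every margin has a state of probability at least $1/2$, the best correlation in the comb
has a closed form. For $n=1$ the upper bound is an instance of the instrumental inequality.

\begin{prop}\label{prop:exact}
Let $\mu_i$ have largest probability $\theta_i\in[\frac12,1)$. Consider the distributions in
$\M(\K_n)$ for which $X_B\sim\bigotimes_i\mu_i$, both $X_v$ and $X_w$ are uniform on
$\{\pm1\}$, and $(X_v,X_w)$ is independent of $X_B$. Among these,
\[
\max\ \E X_vX_w=\prod_{i=1}^n\frac{1-\theta_i}{\theta_i}.
\]
\end{prop}

\begin{proof}
Let $x_i^*$ have probability $\theta_i$, and let $D_i$ be the indicator of $X_i=x_i^*$. Let
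$g(h)\in[-1,1]$ be the mean of $X_v$ when its inputs are $X_B=x^*$ and $H_n=h$.

Take a proper subset $F\subset\{1,\dots,n\}$, and let $j$ be the first index not in $F$. The
variable $X_w\prod_{i<j}D_i$ has mean zero, and is independent of
$g(H_n)\prod_{i\in F,\,i>j}D_i$. Hence $\E[X_wg(H_n)\prod_{i\in F}D_i]=0$. Expanding the last
product below, we get
\[
\E[X_vX_w]\prod_i\theta_i=\E\Big[X_wg(H_n)\prod_iD_i\Big]
=\E\Big[X_wg(H_n)\prod_i(D_i-1)\Big]\le\prod_i(1-\theta_i).
\]

To attain the bound, call it $\rho$, let $H_0,\dots,H_n$ be independent fair signs and put
$T_i=H_{i-1}H_i$. If $T_i=1$, set $X_i=x_i^*$. Otherwise choose $x_i^*$ with probability
$2\theta_i-1$, and each other $x$ with probability $2\mu_i(x)$. Then $X_i\sim\mu_i$, and
$\E[T_i\mid X_i]$ is either $(1-\theta_i)/\theta_i$ or $-1$. Therefore
$m(X_B)=\E[H_0H_n\mid X_B]=\prod_i\E[T_i\mid X_i]$ has modulus at least $\rho$. Set
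$X_v=\xi H_n$, where $\xi$ is a sign drawn with mean $\rho/m(X_B)$. The sign $X_vX_w$ then has
mean $\rho$ given any value of $X_B$, and $X_w$ is independent of $(X_B,X_vX_w)$.
\end{proof}

This argument gives nothing once all probabilities are at most $1/2$, so the general case needs
a different method.

\section{Hidden Chains}\label{sec:chains}

\begin{dfn}
A \emph{chain} of length $n$ consists of finite-valued variables $H_0,\dots,H_n$ and
$X=(X_1,\dots,X_n)$ with mass function
$\prod_{i=0}^np(h_i)\prod_{i=1}^np(x_i\mid h_{i-1},h_i)$. For $a<b$ we write
\[
X_{(a,b]}=(X_{a+1},\dots,X_b),\qquad J(a,b)=I(H_a;H_b\mid X_{(a,b]}).
\]
\end{dfn}

Any interval of a chain is again a chain. The factorization gives two properties.
\begin{itemize}
\item[(M)] Given $H_j$, the variables $(H_{<j},X_{\le j})$ are independent of $(H_{>j},X_{>j})$.
\item[(C)] The variables $(H_{<i},X_{<i})$ are independent of $(H_{\ge i},X_{>i})$.
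\end{itemize}

\begin{lem}\label{lem:mono}
For $a<b<c$,
\begin{align*}
J(a,b)-J(a,c)&=I(H_a;X_{(b,c]}\mid X_{(a,b]})+I(H_a;H_b\mid H_c,X_{(a,c]}),\\
J(b,c)-J(a,c)&=I(H_c;X_{(a,b]}\mid X_{(b,c]})+I(H_c;H_b\mid H_a,X_{(a,c]}).
\end{align*}
In particular, $J$ does not increase when its interval is enlarged. If each $X_i$ has at most $m$
states, then $J\le\log m$.
\end{lem}

\begin{proof}
By (M), $J(a,b)=I(H_a;X_{(b,c]},H_c,H_b\mid X_{(a,b]})$. The chain rule, applied in the order
written, gives the first identity, and the second is its mirror image. Finally, since $H_{i-1}$ and
$H_i$ are independent,
$J(i-1,i)\le I(H_{i-1};H_i,X_i)=I(H_{i-1};X_i\mid H_i)\le\log m$.
\end{proof}

\subsection{Chains that Lose Little Information}

The next proposition is the key step. It says that if a chain loses almost no information, then the
information it carries comes from a division of the margins into equally likely parts.

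\begin{prop}\label{prop:rigid}
Fix margins $\mu_1,\dots,\mu_d$. Consider a sequence of chains, indexed by $t$, of lengths
$4\ell=4\ell_t$. Suppose that, as $t\to\infty$:
\begin{itemize}
\item[(i)] $J((r-1)\ell,r\ell)-J(0,4\ell)\to0$ for $r=1,2,3,4$;
\item[(ii)] for each $j\le d$ there is an index $i=i_t\in(\ell,2\ell]$ such that $X_i$ has the state
space of $\mu_j$ and $\E\|p(X_i=\cdot\mid X_{-i})-\mu_j\|\to0$, where $X_{-i}$ is $X$ without $X_i$.
\end{itemize}
Then $\limsup_tJ(0,4\ell)\le\log k(\mu_1,\dots,\mu_d)$.
\end{prop}

\begin{proof}
Pass to a subsequence along which $J(0,4\ell)$ tends to its upper limit. All limits of random
quantities below are in probability. Write
\[
U=H_0,\quad U'=H_\ell,\quad W'=H_{3\ell},\quad W=H_{4\ell},\qquad Q_r=X_{((r-1)\ell,r\ell]}.
\]
By (i) and monotonicity, every interval made up of consecutive quarters has $J$ equal to
$J(0,4\ell)+o(1)$. Lemma \ref{lem:mono} then gives
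\begin{align}
I(U;Q_2,Q_3,Q_4\mid Q_1)&\to0, & I(U;U'\mid W,X)&\to0,\label{eq:left}\\
I(W;Q_1,Q_2,Q_3\mid Q_4)&\to0, & I(W;W'\mid U,X)&\to0,\label{eq:right}\\
I(W';Q_1,Q_2\mid Q_3)&\to0, & I(U;W'\mid W,X)&\to0.\label{eq:mid}
\end{align}
Here \eqref{eq:left} comes from $J(0,\ell)-J(0,4\ell)$ and \eqref{eq:right} from
$J(3\ell,4\ell)-J(0,4\ell)$. The two limits in \eqref{eq:mid} come from $J(2\ell,3\ell)-J(0,3\ell)$
and $J(0,3\ell)-J(0,4\ell)$ respectively.

\medskip\noindent\emph{Step 1: a likelihood ratio is nearly constant.} Put
\[
R=\frac{p(U\mid W,X)}{p(U\mid X)}=\frac{p(W\mid U,X)}{p(W\mid X)},\qquad
R_1=\frac{p(U\mid U',Q_1)}{p(U\mid Q_1)},\qquad
R_4=\frac{p(W\mid W',Q_4)}{p(W\mid Q_4)}.
\]
By (M), $p(U\mid U',Q_1)=p(U\mid U',W,X)$. So \eqref{eq:left} and Lemma \ref{lem:prob}(a) give
$R/R_1\to1$. In the same way, \eqref{eq:right} gives $R/R_4\to1$. But $R_1$ and $R_4$ are independent
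by (C). Applying Lemma \ref{lem:prob}(b) to their logarithms, we obtain constants $\kappa_t>0$ with
$R/\kappa_t\to1$.

\medskip\noindent\emph{Step 2: the two ends confine $X_i$ to a set of fixed probability.} Fix $j$ and
the corresponding $i$. Write $\mu=\mu_j$, let $\X$ be its state space and $\mu_*$ its smallest
probability, and put
\[
Y=X_{-i},\qquad A=(U,Y),\qquad \Pi(x)=P(X_i=x\mid A,W).
\]
By (C), $U$ and $W$ are independent given $Y$. Bayes' rule therefore gives
\[
\frac{\Pi(X_i)}{p(X_i\mid Y)}=\frac{p(U,W\mid X)}{p(U,W\mid Y)}
=R\cdot\frac{p(U\mid X)}{p(U\mid Y)}\cdot\frac{p(W\mid X)}{p(W\mid Y)}.
\]
Since $X_i$ belongs to $Q_2$, the first limits in \eqref{eq:left} and \eqref{eq:right} imply
\begin{equation}\label{eq:single}
I(U;X_i\mid Y)\to0,\qquad I(W;X_i\mid Y)\to0 .
\end{equation}
Hence the last two ratios tend to one, and (ii) yields $\Pi(X_i)/(\kappa_t\mu(X_i))\to1$.

We have $\Pi(X_i)\le1$ and $P(\Pi(X_i)\le s)\le s|\X|$ for all $s>0$, so the $\kappa_t$ stay away from
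zero and infinity. Pass to a subsequence with $\kappa_t\to\kappa\in(0,\infty)$. The constants $\kappa_t$
were defined in Step 1, so the same $\kappa$ serves for every $j$. By bounded convergence,
\[
\sum_{x\in\X}\E\big[\Pi(x)\,|\Pi(x)-\kappa\mu(x)|\big]=\E|\Pi(X_i)-\kappa\mu(X_i)|\to0 .
\]
Thus each $\Pi(x)$ is close either to $0$ or to $\kappa\mu(x)$. With $S=\{x:\Pi(x)>\kappa\mu(x)/2\}$,
this says that
\begin{equation}\label{eq:flat}
\max_x|\Pi(x)-\kappa\mu(x)\mathbf 1_S(x)|\to0 .
\end{equation}
As $\Pi$ sums to one and $\mu(S)$ has finitely many possible values, it follows that
\begin{equation}\label{eq:mass}
P\big(\mu(S)=1/\kappa\big)\to1,\qquad P(X_i\in S)\to1 .
\end{equation}
Using $I(U;W\mid Y)=0$ again, and then \eqref{eq:flat} and \eqref{eq:mass}, we get
\begin{equation}\label{eq:value}
\begin{split}
J(0,4\ell)&\le I(U;W,X_i\mid Y)=I(U;X_i\mid W,Y)\\
&\le I(X_i;A,W)\le\E\sum_x\Pi(x)\log\frac{\Pi(x)}{\mu(x)}\longrightarrow\log\kappa .
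\end{split}
\end{equation}

\medskip\noindent\emph{Step 3: the set $S$ is nearly a function of $(A,X_i)$.} Let
$\Pi'(x)=P(X_i=x\mid A,W')$. By (M), this equals $P(X_i=x\mid A,W',W)$. The chain rule gives
\[
I(X_i;W'\mid A,W)\le I(X_i,U;W'\mid W,Y)=I(X_i;W'\mid W,Y)+I(U;W'\mid W,X),
\]
and the chain rule with (M) gives
\[
I(X_i;W'\mid W,Y)\le I(Q_1,Q_2;W',W,Q_4\mid Q_3)=I(Q_1,Q_2;W'\mid Q_3).
\]
So $I(X_i;W'\mid A,W)\to0$ by \eqref{eq:mid}, and Lemma \ref{lem:prob}(a) shows that
$\|\Pi-\Pi'\|\to0$. By \eqref{eq:flat}, the set $S'=\{x:\Pi'(x)>\kappa\mu(x)/2\}$ equals $S$ with
probability tending to one. These sets take at most $2^{|\X|}$ values, so $\Ent(S\mid S')\to0$ by Fano's
inequality.

Now $S$ is a function of $(A,W)$, and $S'$ is a function of $(A,W')$. Since $(A,X_i)=(U,X)$,
\[
\Ent(S\mid A,X_i)\le I(S;S'\mid U,X)+\Ent(S\mid S')\le I(W;W'\mid U,X)+\Ent(S\mid S'),
\]
which tends to zero by \eqref{eq:right}. Lemma \ref{lem:prob}(c) provides functions $\sigma=\sigma_t$
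with $P(S=\sigma(A,X_i))\to1$.

\medskip\noindent\emph{Step 4: the sets form a partition.} Given $(A,W)$, each $x\in S$ has probability
at least $\kappa\mu_*/2$ of being the value of $X_i$. Hence
\[
P\big(\sigma(A,x)\ne S\text{ for some }x\in S\big)\le\frac{2}{\kappa\mu_*}P(\sigma(A,X_i)\ne S)\to0 .
\]
Together with \eqref{eq:mass}, this shows that the event
\[
\mathcal E=\{X_i\in S,\ \ \mu(S)=1/\kappa,\ \ \sigma(A,x)=S\text{ for all }x\in S\}
\]
has probability tending to one. By (ii) and \eqref{eq:single} we also have
$\E\|p(X_i=\cdot\mid A)-\mu\|\to0$. So for large $t$ there is a value $a$ such that
$P(\mathcal E^c\mid A=a)<\mu_*/2$, and $P(X_i=x\mid A=a)>\mu_*/2$ for every $x$. In particular,
$\mathcal E\cap\{A=a,X_i=x\}$ has positive probability for every $x\in\X$. It follows that, for every $x$,
\[
x\in\sigma(a,x),\qquad\mu(\sigma(a,x))=1/\kappa,\qquad
\sigma(a,x')=\sigma(a,x)\ \text{ for all }x'\in\sigma(a,x).
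\]
The sets $\sigma(a,x)$ therefore partition $\X$ into parts of probability $1/\kappa$.

Thus $\kappa$ is an integer, and every $\mu_j$ splits into $\kappa$ parts. So
$\kappa\le k(\mu_1,\dots,\mu_d)$, and \eqref{eq:value} completes the proof.
\end{proof}

Every sufficiently long chain contains an interval on which little information is lost. This lets us
remove hypothesis (i).

\begin{prop}\label{prop:window}
Let $\mu_1,\mu_2,\dots$ be a sequence of margins with period $d$, and put $k=k(\mu_1,\dots,\mu_d)$. For
every $\gamma>0$ there are $L$ and $\varepsilon>0$ with the following property. In any chain, if the law
of $X_{(a,a+L]}$ is on the state space of $\mu_{a+1}\otimes\cdots\otimes\mu_{a+L}$ and within $\varepsilon$
of it in total variation, then $J(a,a+L)\le\log k+\gamma$.
\end{prop}

\begin{proof}
Suppose not. For each $t$, take a counterexample with $L=4^td$ and $\varepsilon=1/t$. Starting from
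$(a,a+L]$, pass $t$ times to the quarter with the largest value of $J$. By Lemma \ref{lem:mono} the
successive values are non-decreasing and lie in $[0,\log m]$, where $m$ is the largest cardinality of a
margin. So at some step the increase is at most $(\log m)/t$.

Regard the interval divided at that step as a chain of length $4\ell$, where $\ell\ge d$. These chains
satisfy hypothesis (i) of Proposition \ref{prop:rigid}, and have $J(0,4\ell)>\log k+\gamma$. Their second
quarters contain a full period. Their observed laws are within $1/t$ of the prescribed product, so the
expectations in (ii) are at most $2/t$. This contradicts Proposition \ref{prop:rigid}.
\end{proof}

\subsection{Exponential Decay}

We next turn a small bound on short intervals into an exponential bound on long ones. The comparison of two
conditionally independent copies follows \citet{kleptsyna08} and \citet{douc09}. Here the minorization that
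it needs is derived from $J$.

\begin{prop}\label{prop:decay}
Suppose that a chain of length $n$ has $J(a,a+L)\le1/200$ for all $0\le a\le n-L$. Then
$\beta(H_0;H_n\mid X)\le3e^{-n/(18L)}$.
\end{prop}

\begin{proof}
First consider one \emph{block} $(a,a+2L]$. Write $U=H_a$, $Z=H_{a+L}$, $W=H_{a+2L}$ and $Y=X_{(a,a+2L]}$.
By (M) and the chain rule, $I(U;Z\mid Y)\le J(a,a+L)$ and $I(W;Z\mid Y)\le J(a+L,a+2L)$. Define
\[
s_y(u)=\|p(Z=\cdot\mid u,y)-p(Z=\cdot\mid y)\|,\qquad
s'_y(w)=\|p(Z=\cdot\mid w,y)-p(Z=\cdot\mid y)\|.
\]
By Lemma \ref{lem:prob}(a), both $\E s_Y(U)$ and $\E s'_Y(W)$ are at most $1/20$.

The variables $U$ and $W$ are independent given $(Z,Y)$. Also $rr'\ge\min(r,1)+\min(r',1)-1$ for all
$r,r'\ge0$. Hence
\[
\frac{p(u,w\mid y)}{p(u\mid y)p(w\mid y)}
=\sum_zp(z\mid y)\,\frac{p(z\mid u,y)}{p(z\mid y)}\,\frac{p(z\mid w,y)}{p(z\mid y)}
\ge1-s_y(u)-s'_y(w).
\]
For $s,s'\in[0,\frac12]$ we have $1-s-s'\ge(1-2s)(1-2s')$. It follows that
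\[
p(u,w\mid y)\ge\alpha_y(u)\,\alpha'_y(w),
\]
where $\alpha_y(u)=p(u\mid y)(1-2s_y(u))_+$ and $\alpha'_y(w)=p(w\mid y)(1-2s'_y(w))_+$. Using fresh
randomness, \emph{mark} the block with probability $\alpha_Y(U)\alpha'_Y(W)/p(U,W\mid Y)$. The sums
$\sum_u\alpha_Y(u)$ and $\sum_w\alpha'_Y(w)$ lie in $[0,1]$ and have means at least $9/10$. The probability
of a mark is the mean of their product, so it is at least $4/5$.

The chain contains $N=\lfloor(n+1)/(2L+1)\rfloor$ blocks with no hidden variable in common. Let
$M_1,\dots,M_N$ indicate their marks, from left to right. These indicators are independent, so Hoeffding's
inequality gives $P(\sum_jM_j\le N/2)\le e^{-N/6}$.

Fix $j$, set $M_j=1$, and sum the joint mass function of $(H,X,M)$ over the hidden variables strictly inside
block $j$. That block contributes the factor $p(y)\alpha_y(u)\alpha'_y(w)$. For fixed $X$, every other factor
involves only variables to the left of the block, including $U$, or only variables to its right, including
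$W$. Therefore
\begin{equation}\label{eq:regen}
(H_0,M_1,\dots,M_{j-1})\text{ is independent of }H_n\text{ given }X\text{ and }M_j=1 .
\end{equation}

Let $(\tilde H,\tilde M)$ be a conditionally independent copy of $(H,M)$ given $X$. Let $\tau$ be the first
$j$ with $M_j=\tilde M_j=1$, or $\infty$ if there is none. By \eqref{eq:regen}, given $X$ and $\tau=j$, both
$H_n$ and $\tilde H_n$ are independent of $H_0$ and have law $p(H_n=\cdot\mid X,M_j=1)$. So the laws of
$(X,H_0,H_n)$ and $(X,H_0,\tilde H_n)$ agree on $\{\tau<\infty\}$, and
$\beta(H_0;H_n\mid X)\le P(\tau=\infty)$.

If each copy has more than $N/2$ marks, then $\tau<\infty$. Hence $P(\tau=\infty)\le2e^{-N/6}$, and the
result follows from $N\ge n/(3L)-1$.
\end{proof}

\section{Main Results}\label{sec:main}

We now return to the comb. Given margins $\mu_1,\mu_2,\dots$, let each tooth $X_i$ have the state space of
$\mu_i$. Call a run of consecutive teeth \emph{$\varepsilon$-close} if its joint law is within $\varepsilon$,
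in total variation, of the product of the corresponding margins.

\begin{thm}\label{thm:comb}
Let $\mu_1,\mu_2,\dots$ be a sequence of margins with period $d$, and put $k=k(\mu_1,\dots,\mu_d)$.
\begin{itemize}
\item[(a)] For every $\gamma>0$ there are $L$ and $\varepsilon>0$ such that, for all $n\ge L$, any
distribution in $\M(\K_n)$ with at least one $\varepsilon$-close run of $L$ teeth satisfies
\[
I(X_v;X_w\mid X_B)\le\log k+\gamma .
\]
The value $\log k$ is attained for every $n$ with $X_B\sim\bigotimes_i\mu_i$.
\item[(b)] If $k=1$, there are $L$ and $\varepsilon>0$ such that, for all $n\ge L$, any distribution in
$\M(\K_n)$ in which every run of $L$ teeth is $\varepsilon$-close satisfies
\[
\beta(X_v;X_w\mid X_B)\le3e^{-n/(18L)} .
\]
\end{itemize}
\end{thm}

\begin{proof}
By Lemma \ref{lem:finite} we may take the hidden variables to be finite. With $H_0=X_w$, they and the teeth
form a chain, and $X_v$ is a random function of $(H_n,X_B)$. Hence
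\[
I(X_v;X_w\mid X_B)\le J(0,n),\qquad\beta(X_v;X_w\mid X_B)\le\beta(H_0;H_n\mid X_B).
\]
The bound in (a) follows from Proposition \ref{prop:window} and Lemma \ref{lem:mono}, and $\log k$ is attained
by Proposition \ref{prop:construct}. For (b), use Proposition \ref{prop:window} with $\gamma=1/200$, and then
Proposition \ref{prop:decay}.
\end{proof}

These bounds do not assume that $X_v$ or $X_w$ is independent of the teeth. Their hypotheses involve only runs
whose length does not grow with $n$. We can now give the form that Evans' theorem takes for a prescribed margin.

\begin{thm}\label{thm:main}
Let $\mu$ be a margin and $q$ a positive integer. The following are equivalent.
\begin{itemize}
\item[(i)] For every ADMG $\G$ and densely connected pair $v,w$, there is a distribution in $\M(\G)$ in which
$X_v=X_w$ takes at least $q$ values, and the variables $X_b$, $b\in B$, are i.i.d.\ with law $\mu$ and jointly
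independent of $X_w$.
\item[(ii)] $q\le k(\mu)$.
\end{itemize}
Moreover,
\[
\inf_{\G,v,w}\ \sup\ I(X_v;X_w\mid X_B)=\log k(\mu).
\]
Here the infimum is over all densely connected pairs in all ADMGs, and the supremum is over the distributions
in $\M(\G)$ for which the $X_b$ are i.i.d.\ with law $\mu$.
\end{thm}

\begin{proof}
Proposition \ref{prop:construct} shows that (ii) implies (i), and that the infimum is at least $\log k(\mu)$.
Theorem \ref{thm:comb}(a) shows that it is at most $\log k(\mu)$.

Suppose that (i) holds, and apply it to $\K_n$. The vertex $w$ has no parents and no bidirected edges. We may
therefore make $X_w$ uniform on $q$ of its values without changing the conditional law of the other variables
given $X_w$. The teeth remain i.i.d.\ and independent of $X_v=X_w$, so $I(X_v;X_w\mid X_B)=\log q$. This holds
for all $n$, so Theorem \ref{thm:comb}(a) gives $q\le k(\mu)$.
\end{proof}

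Let $\K_n^-$ be the graph obtained by deleting $w\to v$ from the maximal arid projection of $\K_n$.
Equivalently, it is the comb without the edge $b_n\lrarr v$. In $\M(\K_n^-)$, the variables $X_v$ and $X_w$ are
independent given $X_B$.

\begin{cor}\label{cor:edge}
Any distribution satisfying the hypotheses of Theorem \ref{thm:comb}(b) is within $3e^{-n/(18L)}$ of
$\M(\K_n^-)$ in total variation.
\end{cor}

\begin{proof}
The distribution $p(x_w,x_B)p(x_v\mid x_B)$ belongs to $\M(\K_n^-)$, and its distance from $p$ is
$\beta(X_v;X_w\mid X_B)$.
\end{proof}

\subsection{Layered Graphs}

The decay is not special to the comb. Call an ADMG \emph{layered}, with length $n$ and width $r$, if $B$ can be
partitioned into layers $B_1,\dots,B_n$ of size at most $r$ so that, with $B_0=\{w\}$ and $B_{n+1}=\{v\}$:
\begin{itemize}
\item each bidirected edge lies within a layer or joins consecutive layers;
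\item each directed edge lies within a layer, or goes from $B$ to $v$ or $w$, or goes from $w$ to $B_1$;
\item $w$ does not have both a parent and a child.
\end{itemize}

\begin{cor}\label{cor:layer}
For Lebesgue almost every margin $\mu$ on a given finite set, and every $r$, there is $c>0$ with the following
property. If $\G$ is layered with length $n$ and width $r$, then any distribution in $\M(\G)$ for which the
$X_b$, $b\in B$, are i.i.d.\ with law $\mu$ satisfies $\beta(X_v;X_w\mid X_B)\le3e^{-cn}$.
\end{cor}

\begin{proof}
For a set $F$ of $r$-tuples of states and an integer $q\ge2$, the polynomial $\mu^{\otimes r}(F)-1/q$ is non-zero
at each vertex of the simplex. Its zero set is therefore null. So almost every $\mu$ has $k(\mu^{\otimes r})=1$
for all $r$.

Add isolated variables with law $\mu$ until each of $B_1,\dots,B_n$ has size $r$; this does not alter $\beta$. Put
$X_i=X_{B_i}$, and let $H_i$ collect the hidden variables joining $B_i$ to $B_{i+1}$. If $w$ has no parents, include
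$X_w$ in $H_0$. By Lemma \ref{lem:finite} we may treat this as a chain. Given $X_B$, the variables $X_w$ and $X_v$
are separate random functions of $H_0$ and $H_n$. Now apply Propositions \ref{prop:window} and \ref{prop:decay} with
the margin $\mu^{\otimes r}$.
\end{proof}

\subsection{Quantum Hidden Variables}

In the quantum version of the model \citep{henson14}, each bidirected edge carries an independent bipartite quantum
state. Each observed variable is the outcome of a measurement on the systems at its vertex, and the choice of
measurement may depend on its observed parents.

\begin{thm}\label{thm:quantum}
Let $\mu_1,\mu_2,\dots$ be margins in which no state has probability above $1/4$. Let $P_n$ be the distribution in
which $X_v=X_w$ is a fair bit, independent of $X_B\sim\bigotimes_{i\le n}\mu_i$. Then $P_n$ has a quantum realization
on $\K_n$ for every $n$, using one pair of qubits for each bidirected edge. If the margins have period $d$ and
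$k(\mu_1,\dots,\mu_d)=1$, then $P_n\notin\M(\K_n)$ for all large $n$.
\end{thm}

\begin{proof}
We use teleportation \citep{bennett93} with a non-orthogonal measurement, as in \citet{braunstein00}. Fix one margin
$\mu$. By the theorem of \citet{horn54}, any vector with entries in $[0,1]$ and sum $4$ is the diagonal of a real
orthogonal projection of rank $4$. Apply this to $(4\mu(x))_x$, and write the projection as $OO^T$ with $O^TO=I_4$.
Normalizing the rows of $O$ gives unit vectors $\psi_x\in\mathbb R^4$ with
\[
\sum_x4\mu(x)\psi_x\psi_x^T=I_4 .
\]
Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, and put $|\Phi\rangle=(|00\rangle+|11\rangle)/\sqrt2$. The matrix
$T_x=\psi_{x0}I_2+\mathrm i\sum_{j=1}^3\psi_{xj}\sigma_j$ is unitary. The vector
$|\Phi_x\rangle=(T_x\otimes I_2)|\Phi\rangle$ has coordinates $\psi_x$ in the orthonormal basis formed by $|\Phi\rangle$
and the three vectors $(\mathrm i\sigma_j\otimes I_2)|\Phi\rangle$. So the operators
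$4\mu(x)|\Phi_x\rangle\langle\Phi_x|$ sum to the identity, and define a measurement on two qubits.

For any qubit state $|\xi\rangle$ we have
\[
\big(\langle\Phi_x|\otimes I_2\big)\big(|\xi\rangle\otimes|\Phi\rangle\big)=\tfrac12T_x^\dagger|\xi\rangle .
\]
Thus, if we measure $|\xi\rangle$ together with the first half of $|\Phi\rangle$, the outcome $x$ has probability $\mu(x)$
whatever $|\xi\rangle$ is. The second half is left in the state $T_x^\dagger|\xi\rangle$.

Place a copy of $|\Phi\rangle$ on each bidirected edge, and let $b_1$ prepare a further qubit in the state $|X_w\rangle$.
Each $b_i$ applies the measurement for $\mu_i$ to its two qubits. These measurements act on disjoint systems, so we may
analyse them from left to right. The outcomes have law $\bigotimes_i\mu_i$, independently of $X_w$. The qubit at $v$ is
left as $|X_w\rangle$ multiplied by a unitary that is determined by $X_B$. Every tooth is a parent of $v$, so $v$ can undo
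this unitary and read off $X_w$.

The last claim follows from Theorem \ref{thm:comb}(b), since $P_n$ has $\beta(X_v;X_w\mid X_B)=1/2$.
\end{proof}

\section{Examples}

\begin{exm}
Let the teeth be independent and uniform, alternately on $m_1$ and $m_2$ states. By Theorem \ref{thm:comb}(a), the supremum
of $I(X_v;X_w\mid X_B)$ tends to $\log\gcd(m_1,m_2)$. If only the state spaces were prescribed, we could leave some states
unused and obtain $\log\min(m_1,m_2)$. For $m_1=100$ and $m_2=101$, uniformity therefore reduces the limit from at least
$\log100$ to zero.
\end{exm}

\begin{exm}
The margin $\mu=(2,2,2,2,1)/9$ has $k(\mu)=1$ and all its probabilities below $1/4$. Both properties hold throughout a
neighbourhood of $\mu$. With i.i.d.\ teeth from any margin in that neighbourhood, quantum hidden variables can make $X_v$ and
$X_w$ the same fair bit, while every classical model has exponentially small $\beta(X_v;X_w\mid X_B)$.
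\end{exm}

\begin{exm}
Take the path $w\lrarr b_1\lrarr\cdots\lrarr b_{2m}\lrarr v$, and add $b_i\to v$ for $i\le m$ and $b_i\to w$ for $i>m$. The
case $m=1$ is Figure 2(b) of \citet{evans21}. Here $\langle\{v,w\}\rangle=V$, and the maximal arid projection contains
$v\lrarr w$. The graph is layered with width one, so Corollary \ref{cor:layer} applies. Decay therefore also occurs for dense
connections of the bidirected kind.
\end{exm}

\begin{exm}\label{exm:relay}
Directed edges between layers can prevent decay. Take $w\to b_1\to\cdots\to b_n\to v$ together with
$b_1\lrarr\cdots\lrarr b_n\lrarr v$, and suppose that no state of $\mu$ has probability above $1/2$. Divide
$\mathbb R/\mathbb Z$ into half-open arcs of lengths $\mu(x)$, let each $H_i$ be uniform on this circle, and let
$X_w\in\{0,1\}$. A vertex $b_i$ that knows $X_w$ reports the arc containing $H_i+X_w/2$. No arc contains two opposite points,
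so the next vertex can recover $X_w$ from this report and $H_i$. Hence $X_v=X_w$, and the reports are i.i.d.\ with law $\mu$
and independent of $X_w$. The margin $(\frac25,\frac25,\frac15)$ thus carries a bit along this graph for every $n$, though not
along a long comb.
\end{exm}

\section{Discussion}

Dense connection tells us that there is no nested constraint between two variables. Once the other margins are fixed, it
guarantees a level of dependence that is uniform over graphs only in the exceptional case where those margins split into equal
parts. In this worst-case sense, the modular construction of \citet{evans21} cannot be improved.

This qualifies the case for searching only among maximal arid graphs. The projection of the comb contains $w\to v$, and so
permits $X_v=X_w$ with independent teeth of any margins. For i.i.d.\ teeth with a generic margin, Corollary \ref{cor:edge} shows
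that the comb's own distributions are exponentially close to the model in which that edge is absent. In this setting, any
appreciable conditional dependence between $X_v$ and $X_w$ refutes a long comb while remaining compatible with its projection.

\subsection{Open Questions}

Proposition \ref{prop:window} is proved by contradiction, so it gives no explicit values for $L$ and $\varepsilon$. We know the
exact rate of decay only in the setting of Proposition \ref{prop:exact}. Theorem \ref{thm:main} concerns the worst graph for a
given margin, and Example \ref{exm:relay} shows that a criterion for an individual graph must take account of its directed
edges. We also do not know whether the constant $1/4$ in Theorem \ref{thm:quantum} can be increased.

\appendix

\section{Probabilistic Results}

The following facts are standard. They concern sequences of finite-valued variables whose state spaces may grow.

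\begin{lem}\label{lem:prob}\leavevmode
\begin{itemize}
\item[(a)] We have $\beta(A;A'\mid C)\le\sqrt{I(A;A'\mid C)/2}$. If $I(A;A'\mid C)\to0$, then $p(A\mid A',C)/p(A\mid C)\to1$
in probability.
\item[(b)] If $S_t$ and $T_t$ are independent real variables with $S_t-T_t\to0$ in probability, then $S_t-c_t\to0$ in
probability for some constants $c_t$.
\item[(c)] For any $S$ and $T$ there is a function $\sigma$ with $P(S=\sigma(T))\ge e^{-\Ent(S\mid T)}$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The first claim is Pinsker's inequality. The second then follows from
\[
\E\,\Big|\frac{p(A\mid C)}{p(A\mid A',C)}-1\Big|\le2\beta(A;A'\mid C).
\]
(b) By independence, some value $c_t$ of $T_t$ satisfies $\E\min(1,|S_t-c_t|)\le\E\min(1,|S_t-T_t|)$.

(c) Let $\sigma(T)$ be a most likely value of $S$ given $T$. Then $P(S=\sigma(T))\ge\E\,p(S\mid T)$, and Jensen's inequality
gives the bound.
\end{proof}

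\begin{lem}[see \citealp{rosset18}]\label{lem:finite}
If the observed variables are finite-valued, then every distribution in $\M(\G)$ can be realized with finite-valued hidden
variables.
\end{lem}

\begin{proof}
Fix one hidden variable $H$. The observed distribution is the mean of the finite-dimensional vector $p(X_V=\cdot\mid H)$. The
mean of a bounded random vector lies in the convex hull of its values, so it is a convex combination of finitely many of them.
Use the weights of this combination as the new law of $H$, and repeat for each hidden variable in turn.
\end{proof}

\end{document}
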